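\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Test set selection in high-dimensional regression\\ via a single Chernoff bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A regression estimator is often chosen from a list of $M$ candidates by comparing errors on a test set. For linear models with sub-Gaussian design and noise, Stokell and Shah proved an oracle inequality for this rule that has explicit constants, is logarithmic in $M$ and involves neither dimension nor sparsity. Their argument first bounds the error in the empirical norm, and then transfers the bound to the population norm using concentration results for sub-exponential variables. We give a shorter proof in which neither stage appears. One Chernoff bound controls the probability that a given candidate beats the best one, and one union bound completes the argument. The proof starts from the definition of a sub-Gaussian variable and quotes no concentration inequality. It recovers the original constants, with a smaller failure probability.
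\end{abstract}

\section{Introduction}
Most methods for high-dimensional regression return a whole family of fits, and one of these must then be picked. Given candidates $\hat{\beta}^{(1)},\ldots,\hat{\beta}^{(M)} \in \R^p$ and test data $(Y,X) \in \R^n \times \R^{n \times p}$ from the linear model $Y = X\beta + \varepsilon$, the simplest rule takes
\begin{equation} \label{eq:select}
\hat{\beta} \in \argmin_{b \in \{\hat{\beta}^{(1)},\ldots,\hat{\beta}^{(M)}\}} \|Y - Xb\|_2^2 .
\end{equation}
\citet[Thm.~1]{stokell2022} show that the prediction error of $\hat{\beta}$ is close to that of the best candidate whenever $(\log M)/n$ is small. This is the theoretical basis of their nested regression method, and it is the result we reprove here. The only earlier proof of it that we know is their own.

There is a long line of related work that applies an exponential inequality to differences of losses and follows it with a union bound; see for example \citet{barron1991}, \citet[Ch.~7]{gyorfi2002}, \citet{vaart2006} and \citet{mitchell2009}. A recent instance is \citet[Lem.~B.6]{biau2026}, where, for a bounded regression function, the difference of squared losses is factorised and Bernstein's inequality is applied. \citet{balazs2016} allow unbounded predictors by viewing this difference as a product of two sub-Gaussian variables. \citet{juditsky2008} work directly with its exponential moment, and \citet{audibert2009} bound such a moment by first conditioning on the predictors.

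We borrow all of these ideas. Whilst they are standard, a routine application does not give the inequality of \citet{stokell2022}. The candidates there have unbounded predictions, and a generic bound for sub-Gaussian products multiplies the noise level by the sub-Gaussian constant of the design, a factor which the leading noise term of that inequality does not contain.

In this work we observe that if the noise is integrated out first, what remains is still a product of two linear forms in the predictors, each obeying the same norm bound as in the noiseless problem. The whole theorem then reduces to a short calculation for a single observation. Section~\ref{sec:methodology} describes the approach and compares it with the original one, and Section~\ref{sec:theory} gives the assumptions and the result. A brief discussion follows, and the complete proof is in the Appendix.

\section{Methodology} \label{sec:methodology}
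Let $\Sigma$ be the covariance matrix of a row of $X$, and write
\[
\|u\|_\Sigma := \|\Sigma^{1/2}u\|_2, \qquad r(b) := \|b - \beta\|_\Sigma .
\]
Let $\hat{\beta}^*$ be a candidate minimising $r$. The variance proxies of the design and the noise, defined in Section~\ref{sec:theory}, are denoted by $\nu^2$ and $\sigma^2$.

\subsection{Passing through the empirical norm} \label{sec:original}
The proof of \citet{stokell2022} has four steps.
\begin{enumerate}
\item The noise term in the basic inequality is controlled by a sub-Gaussian tail bound and a union bound.
\item A quadratic inequality is solved to give an oracle inequality for $\|X(\hat{\beta}-\beta)\|_2/\sqrt{n}$.
\item The ratios $\|X(b-\beta)\|_2^2/\{n\, r(b)^2\}$ are shown to be near $1$ for all candidates $b$. This takes a second union bound and three quoted facts: explicit sub-exponential parameters for a squared sub-Gaussian variable, their behaviour under independent sums, and a two-sided tail bound with two regimes.
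\item Square roots are taken, and both sides of the inequality from step 2 are converted to $\|\cdot\|_\Sigma$.
\end{enumerate}

\subsection{Comparing two candidates directly} \label{sec:pairwise}
Whether a given candidate satisfies the desired inequality does not depend on the test data. It is therefore enough to show that each candidate violating it is unlikely to beat $\hat{\beta}^*$. For fixed $b$ with $d := r(b) - r(\hat{\beta}^*) > 0$ and $s := r(b) + r(\hat{\beta}^*)$, we will prove that
\begin{equation} \label{eq:pair}
\pr\left( \|Y - Xb\|_2 \leq \|Y - X\hat{\beta}^*\|_2 \right) \leq \exp\left( - \frac{n d^2}{8\sigma^2 + 64\nu^4 s^2} \right).
\end{equation}

The reason one calculation can deal with both noise and design is as follows. Put $u = b - \beta$ and $v = \hat{\beta}^* - \beta$. Without noise, the loss of $b$ at a row $x$ exceeds that of $\hat{\beta}^*$ by the product of $x^T(u-v)$ and $x^T(u+v)$, and the vectors $u \pm v$ have norm at most $s$. In a Chernoff bound with parameter $\lambda$, the only effect of integrating out the noise is to replace
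\[
u + v \qquad \text{by} \qquad (1-\kappa)u + (1+\kappa)v, \qquad \text{where } \kappa = 2\lambda\sigma^2 .
\]
For $\kappa \leq 1$ this moves weight from the longer vector to the shorter one, so the bound $s$ on the norm is preserved. It remains only to expand the exponential of the product to second order.

\section{Theory} \label{sec:theory}
We adopt the setting of \citet{stokell2022}. The $M \geq 2$ candidates are built from data independent of $(Y,X)$; we condition on those data, so the candidates and $\hat{\beta}^*$ are deterministic. The rows of $X$ are i.i.d.\ and centred with covariance $\Sigma$, and $Y = X\beta + \varepsilon$ with $\varepsilon$ independent of $X$. A centred variable $Z$ is called sub-Gaussian with variance proxy $\omega^2$ if $\E e^{aZ} \leq e^{a^2\omega^2/2}$ for all $a \in \R$.

\begin{thm} \label{thm:main}
Let $X = W\Sigma^{1/2}$, where the entries of $W \in \R^{n \times p}$ are independent, centred and sub-Gaussian with variance proxy $\nu^2$. Let the entries of $\varepsilon$ be independent, centred and sub-Gaussian with variance proxy $\sigma^2$. Given $c > 0$, set $t = (1+c)(\log M)/n$. With probability at least $1 - M^{-c}$, the estimator \eqref{eq:select} satisfies
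\begin{equation} \label{eq:strong}
r(\hat{\beta}) - r(\hat{\beta}^*) \leq \sqrt{t} \left[ 2\sqrt{2}\,\sigma + 8\nu^2 \{ r(\hat{\beta}) + r(\hat{\beta}^*) \} \right].
\end{equation}
In particular, let $c_1, c_2 > 0$ be such that $\Psi := 2\sqrt{2}\,\nu (1+c_1)^{1/4} \{(\log M)/n\}^{1/4} < 1$. Then with probability at least $1 - M^{-\min(c_1,c_2)}$,
\begin{equation} \label{eq:original}
\|\Sigma^{1/2}(\hat{\beta} - \beta)\|_2 \leq \frac{1+\Psi}{1-\Psi} \|\Sigma^{1/2}(\hat{\beta}^* - \beta)\|_2 + \frac{2\sqrt{2}\,\sigma\sqrt{1+c_2}}{1-\Psi} \sqrt{\frac{\log M}{n}} .
\end{equation}
\end{thm}

Inequality \eqref{eq:original} is exactly that of \citet[Thm.~1]{stokell2022}, who obtain it with the smaller probability $1 - 2M^{-c_1} - 2M^{-c_2}$. Their condition $c_1 < n/\log M - 1$ plays no part here.

Two conditions written out above are implicit in their statement and used in their proof: that $\varepsilon$ is independent of $X$, and that $\Psi < 1$. The latter loses nothing. The right-hand side of \eqref{eq:original} is undefined for $\Psi = 1$ and negative for $\Psi > 1$ and $\sigma > 0$, whilst the form with the denominator cleared, which has $(1-\Psi)\,r(\hat{\beta})$ on the left, is trivially true for $\Psi \geq 1$.

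We remark that \eqref{eq:strong} allows $\Psi$ to be replaced by $\Psi^2$ in \eqref{eq:original}. This refinement is also within reach of the original argument, on using $|\sqrt{a} - 1| \leq |a - 1|$ in its last step.

\section{Discussion}
We have derived the oracle inequality for test set selection from the single one-sided bound \eqref{eq:pair}. There is no intermediate oracle inequality, no quadratic inequality to solve and no comparison of empirical and population norms. The results on sub-exponential variables quoted in the original proof are replaced by the two one-line estimates \eqref{eq:gauss} and \eqref{eq:series}, which are proved where they are used. Both are classical. The first is Gaussian linearisation, used for instance by \citet{hsu2012}, and the second is the series comparison that underlies Bernstein's inequality.

Independence within a row of $W$ serves only to make $x^Tu$ sub-Gaussian with variance proxy $\nu^2\|u\|_\Sigma^2$ for each row $x$ of $X$ and each $u \in \R^p$. The theorem therefore holds for any i.i.d.\ design with this property. On the other hand, the factorisation is specific to squared error loss, so the extension to generalised linear models suggested by \citet{stokell2022} would need a further argument.

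\appendix
\section{Proof of Theorem~\ref{thm:main}}
We first prove \eqref{eq:pair}. Dividing $Y, \varepsilon, \beta, b, \hat{\beta}^*$ and $\sigma$ by $s$ changes neither side, so we may take $s = 1$. Then $u := b - \beta$ and $v := \hat{\beta}^* - \beta$ satisfy $\|u\|_\Sigma + \|v\|_\Sigma = 1$ and $\|u\|_\Sigma - \|v\|_\Sigma = d \in (0,1]$. Set
\[
\lambda = \frac{d}{4\sigma^2 + 32\nu^4}, \qquad \kappa = 2\lambda\sigma^2, \qquad \theta = 4\lambda\nu^2 .
\]
A variance proxy is at least the variance, so $\nu \geq 1$, and hence $\kappa, \theta \in [0,1]$.

Fix $i$, let $x$ be the $i$th row of $X$, and consider the gain of $b$ over $\hat{\beta}^*$ at this observation,
\[
G_i := (\varepsilon_i - x^Tv)^2 - (\varepsilon_i - x^Tu)^2 = x^T(u-v) \, \{ 2\varepsilon_i - x^T(u+v) \}.
\]
As $\varepsilon_i$ is sub-Gaussian and independent of $x$, we have $\E(e^{\lambda G_i} \mid x) \leq e^{-\lambda Q}$, where
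\[
Q := (x^Tw)(x^Tz), \qquad w := u - v, \qquad z := u + v - \kappa w = (1-\kappa)u + (1+\kappa)v .
\]
The triangle inequality gives $\|w\|_\Sigma \leq 1$ and $\|z\|_\Sigma \leq 1 - \kappa d \leq 1$. Therefore
\[
\E Q = w^T \Sigma z = d - \kappa\|w\|_\Sigma^2 \geq d - \kappa .
\]
Moreover, $x^Tw$ and $x^Tz$ are linear combinations of independent entries of $W$ whose squared coefficients sum to at most $1$, so both have variance proxy $\nu^2$. If $Z$ is either of them and $g$ is an independent standard Gaussian variable, then integrating in the two possible orders gives
\begin{equation} \label{eq:gauss}
\E e^{Z^2/(4\nu^2)} = \E e^{gZ/(\sqrt{2}\,\nu)} \leq \E e^{g^2/4} = \sqrt{2} .
\end{equation}
Since $|Q| \leq \{(x^Tw)^2 + (x^Tz)^2\}/2$, convexity yields $\E e^{|Q|/(4\nu^2)} \leq \sqrt{2} < 2$. Next, for every $q \in \R$,
\begin{equation} \label{eq:series}
e^{\theta q} = 1 + \theta q + \sum_{k \geq 2} \frac{\theta^k q^k}{k!} \leq 1 + \theta q + \theta^2 (e^{|q|} - 1) .
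\end{equation}
Putting $q = -Q/(4\nu^2)$ and taking expectations, we obtain
\[
\E e^{\lambda G_i} \leq \E e^{-\lambda Q} \leq 1 - \lambda(d - \kappa) + \theta^2 = 1 - \lambda d + \lambda^2(2\sigma^2 + 16\nu^4) = 1 - \frac{\lambda d}{2} .
\]
The $G_i$ are independent, so Markov's inequality gives $\pr(\sum_i G_i \geq 0) \leq e^{-n\lambda d/2}$, which is \eqref{eq:pair}.

Now if \eqref{eq:strong} fails, then $\hat{\beta}$ is one of the candidates $b$ for which $d > \sqrt{t}\,(2\sqrt{2}\,\sigma + 8\nu^2 s)$. Any such candidate has $d^2 > t(8\sigma^2 + 64\nu^4 s^2)$, so by \eqref{eq:pair} it is selected with probability at most $e^{-nt} = M^{-1-c}$. Summing over at most $M$ candidates shows that \eqref{eq:strong} holds with probability at least $1 - M^{-c}$.

Finally, take $c = \min(c_1, c_2)$. Then $8\nu^2\sqrt{t} \leq \Psi^2 \leq \Psi$ and $t \leq (1+c_2)(\log M)/n$, so \eqref{eq:strong} implies
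\[
(1 - \Psi)\, r(\hat{\beta}) \leq (1 + \Psi)\, r(\hat{\beta}^*) + 2\sqrt{2}\,\sigma\sqrt{1+c_2}\sqrt{\frac{\log M}{n}} .
\]
Dividing by $1 - \Psi$ gives \eqref{eq:original}. \qed

\end{document}
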